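# AN APPROXIMATION SCHEME FOR MAXIMUM NODE-DISJOINT PATHS IN PLANAR GRAPHS WITH TERMINALS ON A FIXED NUMBER OF FACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of linking as many given pairs of terminals as possible by node-disjoint paths in an undirected planar graph. We give a polynomial-time approximation scheme for the case where the terminals lie on a fixed number of faces. The best ratio previously known was logarithmic, even for one face. We also prove that the one-face problem is NP-hard, already in rectilinear grids with terminals on two opposite sides, so that no fully polynomial scheme exists unless P = NP. Both results carry over to edge-disjoint paths when the maximum degree is three and the terminals are distinct leaves, with walls in place of grids.

**Keywords:** disjoint paths, planar graph, approximation scheme, grid graph.

## 1 Introduction

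### 1.1 The maximum disjoint paths problems

An instance of the *maximum node-disjoint paths problem* (MaxNDP) consists of an undirected graph $G$ with $n$ vertices and of $K$ pairs of terminals, called *nets*. A set of nets is *routable* if its pairs can be linked by pairwise node-disjoint paths. We look for a routable set of maximum cardinality, denoted by $Opt$. The edge-disjoint version, MaxEDP, is the maximum integer multiflow problem with unit capacities.

When $G$ is planar and the terminals lie on few faces, much is known about routing *all* the nets. For edge-disjoint paths, good characterizations are given by Frank [10] for grids and by Okamura and Seymour [13] for eulerian instances with terminals on one face. For node-disjoint paths, Robertson and Seymour [14] characterize the routable sets on one face, and Schrijver [16] gives a polynomial algorithm for any fixed number of faces.

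These results do not say which nets to give up when the whole list is not routable. Bentz, Costa and Roupin [3] answer this question for edge-disjoint paths in two-sided uniform grids, by selecting in polynomial time a largest set of nets that satisfies Frank's conditions. They propose to extend this approach to other classes having a good characterization. They also point to an obstacle: by a result of Garg, Vazirani and Yannakakis [12], MaxEDP is hard (indeed APX-hard) in outerplanar graphs.

For MaxNDP, the multiflow relaxation has integrality gap $\Omega(\sqrt n)$ even in a grid with all terminals on the boundary (see [7, 12]). Chuzhoy and Kim [7] obtain a constant ratio for terminals on the boundary of a square grid. Starting from the conditions of Robertson and Seymour, Chuzhoy, Kim and Li [8] obtain an $O(\log K)$-approximation for one face, and for two faces when one carries the sources and the other the sinks. For other placements on a fixed number of faces, we know of no ratio better than their bound $\tilde O(n^{9/19})$ for all planar graphs. Constant ratios are known when the nets themselves can be drawn without crossings [6, 15]. If only the sources are required to lie on one face, the problem is $2^{\Omega(\sqrt{\log n})}$-hard to approximate, unless NP $\subseteq$ DTIME$(n^{O(\log n)})$ [9].

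We settle the approximability of MaxNDP in planar graphs with terminals on a fixed number of faces.

- For all fixed $f$ and $\varepsilon>0$, one can route $(1-\varepsilon)Opt$ nets in polynomial time in any plane graph whose terminals lie on at most $f$ faces (theorem 5).
- The problem is NP-hard for $f=1$, even in the two-sided grids where [3] solves MaxEDP exactly (theorem 2). We know of no earlier hardness result for a fixed number of faces.

The nets are unweighted, and the exponent of the running time depends on $f$ and $\varepsilon$.

### 1.2 Working on augmented graphs

We assume that the embedding and the $f$ faces are given, and that $G$ is connected, since components can be treated separately. As in [3], we *augment* the graph: each terminal is replaced by a new leaf attached to it and drawn in one of the $f$ faces. This does not change the routable sets, and there are now $N=2K$ distinct terminals.

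In each face containing terminals, remove an open disc, called a *hole*, so that $G$ meets the boundary of the remaining surface $\Sigma$ exactly at the terminals. From now on, a *face* is a component of $\Sigma\setminus G$, and a *gap* is a component of $\partial\Sigma\setminus G$. Distinct gaps lie in distinct faces, and we identify a gap with its face.

The *radial graph* $H$ joins each vertex to each incident face by an edge of length $1/2$. We draw it without crossings, with the node of each gap on $\partial\Sigma$, and we write $d$ for its distance. Thus, between two faces, $d$ is the least number of vertices on a curve that joins them and meets $G$ only at vertices.

Suppose that $f=1$. Number the gaps $0,1,\dots,N$ along the boundary, where $0$ and $N$ denote the same gap, and place the terminals at the half-integers between them. The *span* of a net is the closed interval between its terminals. Two nets *cross* if their spans meet and are not nested. For a set $S$ of nets, $\sigma_S(u,v)$ is the number of nets of $S$ having exactly one terminal between the gaps $u$ and $v$.

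**Theorem 1 (Robertson and Seymour [14]).** *If $f=1$, a set $S$ of nets is routable if and only if it is non-crossing and $\sigma_S(u,v)\le d(u,v)$ for all gaps $u,v$. The paths can then be found in polynomial time.*

For gaps $u<v$ we have $1\le d(u,v)\le N$, except that $d(0,N)=0$. Moreover, two paths of $H$ whose ends alternate on the boundary have a common node. Exchanging their parts at this node gives, for gaps $a\le b\le a'\le b'$,

$$d(a,a')+d(b,b')\ \ge\ \max\{d(a,b)+d(a',b'),\ d(a,b')+d(b,a')\}.\tag{1}$$

### 1.3 Organization of the paper

Section 2 contains the hardness proof.

Sections 3 and 4 deal with one face. In section 3, we split an optimal solution into clusters in which the terminals are well spread, in the spirit of the well-linked decompositions of [5]. In section 4, we show that the condition of theorem 1 can be checked approximately by scanning each cluster with $O(\log N)$ bits of memory. Dynamic programming then finds the best set of nets accepted by the scan. We borrow the shifting technique of Baker [1], the smooth histograms of Braverman and Ostrovsky [4], and the product of a grammar with a finite automaton [2].

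In section 5, we reduce $f$ faces to $f-1$, using Schrijver's homotopic routing algorithm and his idea of enumerating homotopy types [16].

Two longer proofs are deferred to the appendices.

## 2 Complexity of MaxNDP in two-sided grids

A *two-sided grid* is a rectilinear grid with $m\ge 2$ horizontal lines, whose terminals are attached to its top and bottom lines. A *two-sided wall* is defined in the same way, after deleting the edge of column $j$ between lines $i$ and $i+1$ whenever $i+j$ is odd. In a wall, we attach the terminals to distinct vertices of degree two.

In this section, a net *covers* the columns between its terminals, both included. The *density* of a set of nets is the largest number of them covering one column.

**Lemma 1.** *Suppose that the terminals of a two-sided grid or wall are at least $2K+5$ columns away from each other and from the left and right sides. Then a set $S$ of nets is routable if and only if it is non-crossing and has density at most $m$.*

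*Proof.* Necessity holds because a column has $m$ vertices.

For sufficiency, we apply theorem 1. Since $\sigma_S\le K$ and $\sigma_S$ satisfies the triangle inequality, it suffices to consider distinct gaps $u,v$ with $d(u,v)<K$ that are joined by a shortest path of $H$ containing no other gap. The vertices of this path lie within $2K$ consecutive columns. These columns carry at most one terminal, and they are away from the sides because $u\ne v$.

If the path starts and ends on the same border line, then $\sigma_S(u,v)\le1\le d(u,v)$. Otherwise it meets all $m$ lines, and the nets that it separates cover a common column. Hence $\sigma_S(u,v)\le m\le d(u,v)$. □

We reduce from 3-SAT [11]. Consider a formula with variables $\xi_1,\dots,\xi_\nu$. Write its list of clauses $\nu+1$ times in a row, and let $q$ be the length of the resulting sequence. Set

$$w=(\nu+1)(q+1)\nu+3,\qquad m=w\nu+2.$$

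There are $2q$ *rounds*, and round $2i$ represents the $i$-th clause of the sequence. For each round $r$ and each $j\le\nu$, the *cell* $(r,j)$ has a *long* and a *short* bundle. A bundle consists of $w$ pairwise non-crossing nets, with sources on the top line and sinks on the bottom line. If $r$ is even, the long bundle has one more net when the clause contains $\xi_j$, and the short bundle has one more net when it contains $\neg\xi_j$.

From left to right, we place *junctions* $(r,j)$, for $1\le r\le 2q+1$ and $1\le j\le\nu$, in lexicographic order. Junction $(r,j)$ contains, from left to right, those of the following groups that exist:

1. the sinks of the short bundle of $(r-1,j)$;
2. the sources of the long bundle of $(r,j)$;
3. the sinks of the long bundle of $(r-1,j)$;
4. the sources of the short bundle of $(r,j)$.

We add two kinds of nets with both terminals on the top line. The *bonus net* of cell $(r,j)$ has its terminals immediately before and after group 4 of junction $(r,j)$. For each even $r$, two *gate nets*, covering disjoint sets of columns, lie between junctions $(r,\nu)$ and $(r+1,1)$. All terminals are spaced as in lemma 1.

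The only crossings are the following: each net of a short bundle crosses the nets of the long bundle and the bonus net of the same cell.

**Lemma 2.** *The formula is satisfiable if and only if $Opt\ge q(2w\nu+3+\nu)$.*

*Proof.* Take a satisfying assignment. If $\xi_j$ is true, use the long bundle of $(r,j)$ for even $r$ and the short one for odd $r$. If it is false, do the opposite. Select $w$ nets in each bundle used, and in each even round one additional net corresponding to a true literal. Also select all gate nets, and the bonus nets of the $q\nu$ cells whose long bundle is used.

In every junction, the selected sinks precede the selected sources of the bundles. So a column is covered by at most $w\nu+1$ bundle nets and one other net. Lemma 1 applies, and the selection has the required size.

Conversely, take a routable set of at least this size. Call *score* of a round the number of its selected bundle and gate nets. An odd round scores at most $w\nu$. The bundle nets of an even round cover the columns of its gate nets. So an even round scores at most $w\nu+3$, and equality requires exactly $w\nu+1$ bundle nets.

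There are only $2q\nu$ bonus nets, so every score is within $q\nu$ of its bound. Thus every round has at least $w\nu-q\nu$ bundle nets. A cell has at most $w+1$ of them, so every cell has at least $w-(q+1)\nu>0$. They all belong to one bundle, and we call the cell long or short accordingly.

If $(r-1,j)$ and $(r,j)$ were both long, a column between groups 2 and 3 of junction $(r,j)$ would be covered by $\nu+1$ cells. This gives at least $(\nu+1)(w-(q+1)\nu)=m+1$ nets, which is impossible. Hence at most $q\nu$ cells are long, and at most $q\nu$ bonus nets are selected. All our bounds are therefore attained.

In particular, exactly one of $(2i-1,j)$ and $(2i,j)$ is long. So if $(2i,j)$ is long and $i<q$, then $(2i+1,j)$ is short and $(2i+2,j)$ is long. Along the even rounds, each $j$ thus changes its status at most once, and some copy of the list of clauses contains no change. Set $\xi_j$ to true if its cells are long in the even rounds of this copy. Each of these rounds has a cell with $w+1$ selected bundle nets, so its clause is satisfied. □

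The construction is polynomial. Moreover, in a graph of maximum degree three, edge-disjoint paths between leaves are node-disjoint. We obtain:

**Theorem 2.** *MaxNDP is NP-hard in two-sided grids. Both MaxNDP and MaxEDP are NP-hard in two-sided walls.*

Since the objective is an integer at most $K$, we also have:

**Corollary 1.** *These problems have no fully polynomial approximation scheme, unless P = NP.*

## 3 Decomposing an optimal solution

In sections 3 and 4, we assume that $f=1$. We fix an integer $\lambda\ge19$, and set $\eta=1/(27\lambda)$ and $\Lambda=4\lambda^2$.

### 3.1 Preliminary results

We first show that a slight violation of the condition of theorem 1 can be repaired.

**Lemma 3.** *If $S$ is non-crossing and $\sigma_S\le(1+9\eta)d$ on all pairs of gaps, then one can find in polynomial time a routable subset of size at least $(1-1/\lambda)|S|$.*

*Proof.* The depth of a net is the number of nets of $S$ whose spans contain its span. Partition $S$ by depth modulo $\lambda$, and delete the smallest of the $\lambda$ classes.

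Consider two gaps $u,v$, and recall that $9\eta=1/(3\lambda)$. If $d(u,v)<3\lambda$, then $\sigma_S(u,v)\le d(u,v)$ by integrality. Otherwise, note that the nets whose spans contain $u$ but not $v$ have consecutive depths, and so do those whose spans contain $v$ but not $u$. The number of remaining nets separating $u$ from $v$ is therefore at most

$$\Big(1-\frac1\lambda\Big)\sigma_S(u,v)+2\le\Big(1-\frac2{3\lambda}\Big)d(u,v)+2\le d(u,v).$$

Theorem 1 concludes the proof. □

An *interval* $P=[x_P,y_P]$ has two gaps as ends, and a single gap is regarded as a degenerate interval. Let $\gamma_P$ be a shortest path of $H$ from $x_P$ to $y_P$, and let $D_P$ be its length. We break ties by a fixed infinitesimal perturbation of the edge lengths, so that the intersection of two such paths is empty or a common subpath. We write $d(P,Q)$ for the distance in $H$ between $\gamma_P$ and $\gamma_Q$.

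A *cluster family* is a set of non-degenerate intervals, called clusters, which includes $[0,N]$ and in which any two members are nested or have disjoint interiors. It forms a tree under inclusion. A terminal is *owned* by the smallest cluster containing it. The *objects* of a cluster $R$ are $R$ itself, its children, and all the gaps in $R$.

A *layout* is a cluster family together with, for each cluster $R$, a non-crossing set $S_R$ of nets whose terminals are owned by $R$. It is *$\theta$-feasible* if, for every cluster $R$,

$$\sigma_{S_R}(x_P,x_Q)\le\theta\, d(P,Q)\quad\text{for all objects }P,Q\text{ of }R.\tag{2}$$

**Lemma 4.** *In a $\theta$-feasible layout, $S=\bigcup_R S_R$ is non-crossing and satisfies $\sigma_S\le\theta d$ on all pairs of gaps.*

*Proof.* The span of a net of $S_R$ contains or avoids each child of $R$, so $S$ is non-crossing.

Let $u,v$ be gaps. Let $R_0,\dots,R_k$ be the path of the tree from a minimal cluster containing $u$ to a minimal cluster containing $v$. For $1\le i\le k$, let $A_i$ be the smaller of $R_{i-1}$ and $R_i$. Put $A_0=u$ and $A_{k+1}=v$. Then $A_i$ and $A_{i+1}$ are objects of $R_i$. The nets of the other clusters do not separate $u$ from $v$, and

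$$\sigma_S(u,v)=\sum_{i=0}^k\sigma_{S_{R_i}}(x_{A_i},x_{A_{i+1}})\le\theta\sum_{i=0}^k d(A_i,A_{i+1}).$$

It remains to show that a shortest path $\pi$ from $u$ to $v$ meets $\gamma_{A_0},\dots,\gamma_{A_{k+1}}$ in this order. Let $i<k$, and let $o$ be a node of $\pi\cap\gamma_{A_i}$ that is not on $\gamma_{A_{i+1}}$. By the tie-breaking rule, a part of $\gamma_{A_i}$ joins $o$ to an end of $A_i$ while avoiding $\gamma_{A_{i+1}}$. The ends of $A_{i+1}$ divide the boundary into two closed arcs, one containing the ends of $A_i$ and the other containing $v$. So every walk from an end of $A_i$ to $v$ meets $\gamma_{A_{i+1}}$, and $\pi$ must meet it after $o$. □

### 3.2 Choosing the clusters

Let $M$ be a routable set with $|M|\ge\lambda$, and call its terminals *$M$-terminals*. Given a cluster family, let $\mu_R$ be the number of $M$-terminals owned by $R$, and let $\mu_R(a,b)$ be the number of those lying between the gaps $a$ and $b$.

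**Lemma 5.** *There is a cluster family such that:*

- *(a) $\mu_R\ge\lambda$ for every cluster $R$;*
- *(b) $\sum_R D_R\le 8|M|/\lambda$;*
- *(c) $\min\{\mu_R(a,b),\ \mu_R-\mu_R(a,b)\}\le4\lambda\, d(a,b)$ for every cluster $R$ and all gaps $a<b$ in $R$.*

*Proof.* We start with $\{[0,N]\}$ and proceed in phases $g=1,4,16,\dots$ In phase $g$, a pair $u<v$ of gaps in a cluster $R$ is *violating* if

$$d(u,v)\le g,\qquad \mu_R(u,v)\ge\lambda g,\qquad \mu_R-\mu_R(u,v)\ge\lambda g.$$

As long as there is a violating pair, we take one with $v$ minimum. We then create a child $[u',v']$ of $R$ with $d(u',v')\le4g$, which takes from $R$ exactly the terminals that $R$ owns between $u$ and $v$. We call this a *split*.

A pair that is violating after a split was violating before it. Hence the successive values of $v$ do not decrease within a phase, and no violating pair for an earlier phase reappears.

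*Choice of $v'$.* If $v$ is not interior to a child of $R$, put $v'=v$. If $v$ is interior to a child $B$, put $v'=y_B$. In the second case, we claim that some cluster $B_0\subseteq B$ from an earlier phase has $v$ in its interior and right end $v'$. If $B$ is from an earlier phase, take $B_0=B$. Otherwise $B$ was created in the current phase from a pair $(u_0,v_0)$ with $v_0\le v<y_B$, and the cluster given by induction for that split is suitable.

Since $R$ owns a terminal between $u$ and $v$, we have $u<x_{B_0}$. By (1), $d(u,v')\le d(u,v)+D_{B_0}$, and $D_{B_0}\le 4(g/4)$. So $d(u,v')\le2g$ in both cases.

*Choice of $u'$.* If $u$ is not interior to a child of $R$, put $u'=u$. If it is interior to a child $A$, then $x_A<u<y_A<v'$. Add the two inequalities (1) for these four gaps, and use $d(x_A,u)+d(u,y_A)\ge D_A$. This gives

$$d(x_A,v')+d(y_A,v')\le 2d(u,v')+D_A\le8g.$$

We take for $u'$ an end of $A$ with $d(u',v')\le4g$.

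The process terminates, since both parts of a split own at least $\lambda g$ of the $M$-terminals. This also gives (a).

The splits form a binary tree whose leaves are the final sets of owned terminals. A leaf descending from a split of phase $g$ contains at least $\lambda g$ of the $M$-terminals, because the last split above it belongs to that phase or a later one. The inner nodes of a binary tree can be mapped injectively to descendant leaves. The sum of $\lambda g$ over all splits is thus at most $2|M|$, which gives (b).

Finally, (c) is trivial for $(a,b)=(0,N)$. For any other pair, take the least power $g$ of 4 with $g\ge d(a,b)$. Then $g\le 4d(a,b)$, and $(a,b)$ is not violating for $g$. □

**Lemma 6.** *With the clusters of lemma 5, all but at most $8|M|/\lambda$ nets of $M$ form a 1-feasible layout.*

*Proof.* Fix a routing of $M$, and delete the nets whose paths have a vertex on $\gamma_R$ for some cluster $R$. By (b), there are at most $8|M|/\lambda$ of them. No cluster contains exactly one terminal of a remaining net, so both terminals have the same owner.

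Let $P,Q$ be objects of $R$. Walk from $x_P$ along $\gamma_P$, then along a shortest path to $\gamma_Q$, then along $\gamma_Q$ to $x_Q$. The path of each net counted in (2) meets this walk, and it can only do so at an inner node of the middle part. At most $d(P,Q)$ of these nodes are vertices of $G$. □

## 4 Approximating MaxNDP with terminals on one face

### 4.1 Certificates

Fix a non-degenerate interval $R$. A *choice* for $R$ consists of:

- a family of proper non-degenerate subintervals with disjoint interiors, called its children;
- a non-crossing set $S$ of nets whose terminals lie in $R$ and in no child.

Let $h(z)$ be the number of nets of $S$ whose spans contain the gap $z$. Since $S$ is non-crossing,

$$\sigma_S(u,z)=h(u)+h(z)-2\min_{u\le v\le z}h(v)\qquad(u\le z).\tag{3}$$

We want to check (2) while scanning $R$ from left to right and remembering only a coarse picture of $h$. The picture is based on partitions that do not depend on $S$.

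Given two gaps $X\le Y$ in $R$, define, for $X\le u\le z\le Y$,

$$c(u,z)=\min\{d(a,b): X\le a\le u,\ z\le b\le Y\}.$$

We partition the gaps of $[X,z]$ into intervals called *blocks*. The partition $\Pi_X$ has one block. To obtain $\Pi_z$, add $\{z\}$ to $\Pi_{z-1}$. Then, as long as possible, merge the leftmost two consecutive blocks whose union $[e,e']$ satisfies

$$c(e,z)\le(1+\eta)\,c(e',z).\tag{4}$$

If $u$ belongs to the block $[e,e']$ of $\Pi_z$, put $\kappa_z(u)=c(e,z)$. Let $\rho_z(u)$ be the largest power of 2 not exceeding $\max\{1,\eta\kappa_z(u)\}$.

**Lemma 7.** *The partition $\Pi_z$ has $O(\eta^{-1}\log N)$ blocks. Moreover, $\kappa_z(u)$ is non-decreasing in $z$, and $\kappa_z(u)\le(1+\eta)d(u,z)$.*

*Proof.* The function $c$ is monotone under inclusion of intervals. Since blocks are only merged, $\kappa_z(u)$ is non-decreasing.

Let $e\le e'\le z\le z'$, and take intervals attaining $c(e,z)$ and $c(e',z')$. Their union contains $[e,z']$ and their intersection contains $[e',z]$. By (1),

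$$c(e,z')-c(e',z')\le c(e,z)-c(e',z).$$

Hence (4), once true, remains true as $z$ increases. So it holds for every block, and $\kappa_z(u)\le(1+\eta)c(u,z)\le(1+\eta)d(u,z)$.

Two consecutive blocks of $\Pi_z$ cannot be merged. So the integer $\kappa_z\in[0,N]$ decreases by a factor greater than $1+\eta$ every two blocks, which bounds their number. □

A gap $v$ in $R$ is *near* a child $B$ if $d(x_B,v)\le D_B/\eta$. Let $W_B$ be the smallest interval containing the gaps near $B$; it contains $x_B$. The child $B$ is *quiet* if no gap of $[X,Y]$ is near $B$, or if $W_B$ contains no terminal of $S$. We use two more constants:

$$T=\frac{8\lambda\Lambda}{\eta}\Big\lceil2+\log_2\frac{4\Lambda}{\eta}\Big\rceil,\qquad T'=2T\Big(\frac{4\Lambda}\eta+1\Big).$$

A *certificate* for a choice consists of two gaps $X\le Y$ in $R$, a set of children called *active*, and, for each $z\in[X,Y]$, two functions $\alpha_z,\beta_z$ on the gaps of $[X,z]$. It must satisfy the following conditions.

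**(C1)** All terminals of $S$ lie in $[X,Y]$. For every child or gap $P$ of $R$, $h(x_P)\le d(R,P)$. For all gaps $z\in R$ and $v\in R\setminus[X,Y]$, $h(z)\le d(z,v)$.

**(C2)** Every child is quiet or active. Every gap lies in $W_B$ for at most $2T$ active children $B$. If $B$ is active and $P$ is a child or a gap with $x_P\in W_B$, then $\sigma_S(x_B,x_P)\le d(B,P)$.

**(C3)** We have $\alpha_z(z)\ge h(z)$. For $u<z$, we have $\alpha_z(u)\ge\alpha_{z-1}(u)$ and $\beta_z(u)\ge\beta_{z-1}(u)$. For $u\le z$,

$$\alpha_z(u)-2h(z)\ \le\ \beta_z(u)\ \le\ (1+6\eta)\,d(u,z)-h(z).$$

**(C4)** The functions $\alpha_z$ and $\beta_z$ are constant on the parts of a partition obtained from $\Pi_z$ by at most $T'$ further cuts. Their values at $u$ are multiples of $\rho_z(u)$. Both $|\alpha_z(u)-h(z)|$ and $|\beta_z(u)+h(z)|$ are at most $(\Lambda+1)\kappa_z(u)$.

A choice is *certified* if it has a certificate. A layout is certified if the choice it defines in each cluster is certified.

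### 4.2 Correctness

**Lemma 8.** *A certified layout is $(1+9\eta)$-feasible.*

*Proof.* We check (2) in a cluster $R$. Condition (C1) settles the pairs involving $R$ itself, and the pairs of gaps of which one lies outside $[X,Y]$.

Let $X\le u\le z\le Y$, and let $v$ attain the minimum in (3). By (C3),

$$\beta_z(u)\ge\beta_v(u)\ge\alpha_v(u)-2h(v)\ge h(u)-2h(v).$$

Hence $\sigma_S(u,z)\le\beta_z(u)+h(z)\le(1+6\eta)d(u,z)$.

It remains to consider a child $B$ and a child or gap $P$, with $D_P\le D_B$. Suppose first that $x_P$ is near $B$. If $B$ is quiet, then $\sigma_S(x_B,x_P)=0$, and if $B$ is active, then (C2) applies. Suppose now that $x_P$ is not near $B$. Then

$$d(B,P)\ge d(x_B,x_P)-2D_B\ge(1-2\eta)\,d(x_B,x_P).$$

We conclude with the bound for two gaps, since $(1+6\eta)/(1-2\eta)\le1+9\eta$. □

The next lemma is the key to the scheme. Its proof is given in appendix A.

**Lemma 9.** *The layout of lemma 6 becomes certified after the deletion of at most $9|M|/\lambda$ further nets.*

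### 4.3 Algorithmic aspects

**Lemma 10.** *Given a value $val(B)$ for every proper non-degenerate subinterval $B$ of $R$, one can find in polynomial time a certified choice for $R$ maximizing $|S|+\sum_{B\text{ child}}val(B)$.*

*Proof.* The empty choice is certified, with $X=Y$, so the maximum exists. We try all $X,Y$. The *state* of a certified choice at a gap $z$ consists of:

- the value $h(z)$, and the functions $\alpha_z,\beta_z$ if $z\in[X,Y]$;
- the child $B$ with $x_B\le z<y_B$, if any, and whether it is active;
- the closest terminals of $S$ to the left and to the right of $z$, if any;
- for each active child $B$ with $z\in W_B$, an entry containing $B$, $h(x_B)$, and the minimum of $h$ between $z$ and $x_B$.

We have $\rho_z(u)>\eta\kappa_z(u)/2$. By (C4), each of $\alpha_z,\beta_z$ therefore has $O(\Lambda/\eta)$ possible values on each part. By lemma 7 and (C2), the number of possible states is at most

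$$N^{O(T+T')}\,(\Lambda/\eta)^{O(\eta^{-1}\log N+T')},$$

which is polynomial for fixed $\lambda$. They can be listed in polynomial time.

The consistency of these data can be tested on consecutive states, together with the obvious conditions at the ends of $R$. In particular, the entry of $B$ must be present exactly on $W_B$. It is compared with the current child and with $h(z)$ at $z=x_B$, and its minimum is propagated from there in both directions.

Conditions (C1)–(C4) can be tested in the same way. Quietness of $B$ is tested at $x_B$, and the inequality of (C2) is tested at $x_P$ by means of (3).

We thus obtain a layered acyclic digraph whose nodes are the states. Label each arc from layer $z-1$ to layer $z$ with $h(z)-h(z-1)\in\{-1,0,1\}$. A nonzero label means that the terminal $z-\frac12$ is selected, and is forbidden inside a child. Give weight $val(B)$ to an arc that starts a child $B$. Read $+1$ and $-1$ as opening and closing parentheses. The certified choices then correspond to the paths across the digraph which are *good*, in the sense that their word is well parenthesized and every matched pair of terminals is a net.

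For two states $s,s'$, let $F(s,s')$ be the maximum, over good paths from $s$ to $s'$, of the weight plus the number of matched pairs. A nonempty good path has one of two forms:

- an arc labelled 0, followed by a good path;
- an arc labelled $+1$, a good path, an arc labelled $-1$ at the other terminal of the same net, and a good path.

This recurrence computes $F$ in polynomial time. □

**PROCEDURE** *OneFace*

1. For each non-degenerate interval $R$, by increasing length, apply lemma 10 and let $val(R)$ be the maximum found.
2. Starting from $[0,N]$, assemble the optimal choices into a layout, and let $S$ be its set of nets.
3. Apply lemma 3 to $S$.
4. Test all sets of fewer than $\lambda$ nets by theorem 1, and route the largest routable set found in steps 3 and 4.

**Theorem 3.** *For every fixed $\varepsilon>0$, one can route $(1-\varepsilon)Opt$ nets in polynomial time in any plane graph whose terminals lie on one face.*

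*Proof.* Step 2 gives a certified layout with the largest possible number of nets. By lemmas 8 and 4, step 3 applies.

If $Opt<\lambda$, step 4 finds an optimal solution. Otherwise, lemmas 6 and 9, applied to an optimal set $M$, give $|S|\ge(1-17/\lambda)Opt$. So at least $(1-18/\lambda)Opt$ nets are routed, and it suffices to take $\lambda\ge18/\varepsilon$. □

## 5 Approximating MaxNDP with terminals on several faces

We now assume that there are $f\ge2$ holes. We shall list polynomially many ways of joining two holes by deleting vertices and edges, one of which loses few nets. We use the following result.

**Theorem 4 (Schrijver [16]).** *Suppose we are given a plane graph, some of its faces including the unbounded one, and walks whose ends lie on these faces. In polynomial time, one can find pairwise node-disjoint simple paths homotopic to these walks, with fixed ends, in the plane minus the given faces, or decide that none exist. Moreover, when the terminals lie on a fixed number of faces, a given set of nets can be routed or found not to be routable in polynomial time.*

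Fix $\varepsilon\in(0,1/4)$. Let $\mathcal P$ be an optimal routing and let $p=Opt$; the algorithm tries all values of $p$. We assume that $p\ge27f/\varepsilon^2$, and set

$$\Delta=\lceil\varepsilon p\rceil,\qquad r=\Big\lfloor\frac{\varepsilon^2p}{27f}\Big\rfloor\ge1.$$

**The type of $\mathcal P$.** Choose $f-1$ disjoint simple arcs, with ends in gaps, that cut $\Sigma$ into a disc. Take them along paths of the dual graph, so that they avoid the vertices and cross the edges polynomially many times.

Call their ends *marks*. Add further marks in gaps, so that each boundary *segment* between consecutive marks contains at most $r$ ends of paths of $\mathcal P$. In total, $O(f/\varepsilon^2)$ marks suffice. The *sides* of the disc are the segments and the two copies of each cutting arc.

The paths of $\mathcal P$ are cut into disjoint chords of the disc. As long as a chord has both ends on the same copy of a cutting arc, remove an innermost such chord by an isotopy. This decreases the number of crossings with the cutting arcs. Call a path *local* if it ends up as a chord with both ends on one segment. A local path cuts off from $\Sigma$ a disc containing no mark and only local paths.

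The *type* of $\mathcal P$ consists of the positions of the marks among the gaps, and of the final number of chords joining each pair of distinct sides. There are polynomially many types. The type determines the non-local paths, up to an isotopy in which their ends slide within their segments.

**A routing of the same type.** Inside each hole, add $r$ concentric cycles. From each terminal, add a *spoke*, that is, a path meeting these cycles successively and ending at a new leaf. This gives a graph $G^+$ on a surface $\Sigma^+\supset\Sigma$, with the new leaves on its boundary. The marks and the cutting arcs are extended parallel to the spokes.

In each segment, number the ends of the non-local paths and the spokes in the same direction. Extend the $i$-th end along its own spoke to the $i$-th cycle, then along this cycle back to the $i$-th spoke of the segment, and then along that spoke to its leaf. We obtain disjoint paths $\mathcal P^+$ in $G^+$, whose ends and homotopy classes can be computed from the type alone.

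By theorem 4, we can therefore compute from the type a system $\mathcal Q$ of disjoint paths in $G^+$ homotopic to those of $\mathcal P^+$. These paths need not link any net.

**Joining two holes.** A face of $G$ is *close* to a hole if its distance $d$ to some gap of this hole is at most $\Delta$. Take a shortest sequence $F_0,\dots,F_k$ of faces of $G$ such that $F_0$ and $F_k$ are close to two different holes, and such that $F_{i-1}$ and $F_i$ share an edge $e_i$ not used by $\mathcal Q$, for $1\le i\le k$.

Such a sequence exists, because some curve in $\Sigma^+$ joins two different holes and avoids $\mathcal Q$. Indeed, if a path of $\mathcal Q$ joins two holes, we follow it on one side. Otherwise, each boundary circle forms a connected set with the paths attached to it, and these $f$ sets are disjoint. We join two of them by a curve whose interior avoids them all, and extend it alongside paths to the boundary. In both cases, the curve contains a subcurve in $\Sigma$ joining two holes.

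By minimality, $F_1,\dots,F_{k-1}$ are close to no hole. Let $Z$ consist of $e_1,\dots,e_k$, and of the at most $2\Delta$ vertices on shortest paths of $H$ from $F_0$ and $F_k$ to their holes. Deleting $Z$ puts the two holes in the same face of the plane graph $G-Z$.

Many paths of $\mathcal P$ may use the edges $e_i$. However, they can be rerouted, as we prove in appendix B.

**Lemma 11.** *The nets of $\mathcal P$ have a routing in $G$ in which at most $\varepsilon p$ paths use one of the edges $e_2,\dots,e_{k-1}$.*

We can now prove the main result.

**Theorem 5.** *For every fixed $f$, MaxNDP has a polynomial-time approximation scheme in plane graphs whose terminals lie on at most $f$ faces.*

*Proof.* We use induction on $f$, the case $f=1$ being theorem 3. Let $f\ge2$. We first test all sets of fewer than $27f/\varepsilon^2$ nets by theorem 4, which solves the instances with a smaller optimum.

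Then we consider every $p$ between $27f/\varepsilon^2$ and $K$, and every type for which $\mathcal Q$ exists. We compute $Z$ and delete it, together with the nets that lose a terminal. Each component of $G-Z$ has its terminals on at most $f-1$ faces, and we apply to it the scheme for $f-1$, with accuracy $\varepsilon$. We return the best routing found.

For $p=Opt$ and the type of $\mathcal P$, lemma 11 shows that $G-Z$ has a routable set of size at least

$$p-2\Delta-2-\varepsilon p\ \ge\ (1-3\varepsilon)p-4\ \ge\ (1-4\varepsilon)p.$$

We thus route at least $(1-5\varepsilon)Opt$ nets, in polynomial time for fixed $f$ and $\varepsilon$. □

**Corollary 2.** *For every fixed $f$, MaxEDP has a polynomial-time approximation scheme in plane graphs of maximum degree three whose terminals are distinct leaves lying on at most $f$ faces.*

## 6 Conclusion

For node-disjoint paths in planar graphs with terminals on a fixed number of faces, selecting the largest routable set of nets is NP-hard, but can be done within any fixed relative error in polynomial time. This class includes the grid instances on which the multiflow relaxation has gap $\Omega(\sqrt n)$.

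The exponent of our algorithm is large, and we do not know whether it can be made independent of $\varepsilon$. Our counting arguments also do not cover weighted nets. Finally, the degree bound in corollary 2 cannot simply be dropped, because of the APX-hardness result of [12]. It would be interesting to know whether MaxEDP has a constant-factor approximation in all planar graphs with terminals on one face.

## A Proof of lemma 9

**Lemma 9.** *The layout of lemma 6 becomes certified after the deletion of at most $9|M|/\lambda$ further nets.*

*Proof.* Deleting nets preserves 1-feasibility. Throughout the proof, the numbers $\mu_R$ refer to the original set $M$. We identify *windows* in which the scan needs additional memory, show that their total size is $O(|M|)$, and empty the places where too many of them overlap.

**Choice of $X$ and $Y$.** In each cluster $R$, choose $X\le Y$ so that exactly $\lceil\mu_R/\lambda\rceil$ of the $M$-terminals owned by $R$ lie to the left of $X$, and as many to the right of $Y$. Delete the nets of $S_R$ having a terminal outside $[X,Y]$. By lemma 5(a), we lose at most $\sum_R4\mu_R/\lambda=8|M|/\lambda$ nets.

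Let $a<b$ be gaps in $R$, at least one of which is in $[X,Y]$. Then $\mu_R-\mu_R(a,b)\ge\mu_R/\lambda$, so lemma 5(c) gives

$$\mu_R(a,b)\le\Lambda\, d(a,b).\tag{5}$$

**Windows.** The *size* of a subinterval of $R$ is the number of $M$-terminals owned by $R$ that it contains. The size of a net of $S_R$ is the size of its span.

The windows of the first kind are the intervals $W_B$, for the children $B$ having a near gap $v$ in $[X,Y]$. Both ends of $W_B$ are within distance $2D_B/\eta$ of $v$. By (5), $W_B$ has size at most $4\Lambda D_B/\eta$. By lemma 5(b), the total size of these windows over all clusters is at most $(8\Lambda/\eta)|M|$.

To define the second kind, put $\iota(z)=\mu_R(x_R,z)$. For $L=1,2,4,\dots$ and integers $j\ge0$, let $W(L,j)$ be the interval formed by the gaps $z\in[X,Y]$ such that

$$2\Lambda Lj\le\iota(z)<2\Lambda L(j+2).$$

Its size is less than $4\Lambda L$. We call it a window if it contains the spans of more than $\eta L$ nets of $S_R$ of size greater than $\eta L$.

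A net of size $\ell$ can be counted here only when $\ell/(4\Lambda)<L<\ell/\eta$. This leaves at most $1+\log_2(4\Lambda/\eta)$ values of $L$, and at most two values of $j$ for each. The size of a window is at most $4\Lambda/\eta$ times the number of nets it counts. So these windows have total size at most $(8\Lambda/\eta)(1+\log_2(4\Lambda/\eta))|M|$.

Altogether, the windows have total size at most $T|M|/\lambda$. They are now fixed, and are not redefined after the next deletions.

**Bounding the overlap.** In each cluster, repeat $T$ times the following operation: among the windows not yet kept, *keep* a minimal subfamily having the same union. Among three intervals with a common point, one is contained in the union of the other two. So every point lies in at most $2T$ kept windows of the cluster.

A point of a window that is not kept lies in at least $T$ windows of the cluster. Hence at most $|M|/\lambda$ of the $M$-terminals lie in a non-kept window of their owner. We delete their nets. This completes the deletions.

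**The certificate.** Fix $R$, and let $S$ be what remains of $S_R$. Declare $B$ active if its window $W_B$ was kept. The other children are quiet. Conditions (C1) and (C2) now follow from 1-feasibility.

For $z\in[X,Y]$, refine $\Pi_z$ into a partition $\Pi'_z$ as follows. For $u\le z$, cut between $u-1$ and $u$ whenever some kept window $W(L,j)$ contains $u-1$, $u$ and $z$, and

$$\Big\lfloor\frac{\iota(u-1)}{\lceil\eta L\rceil}\Big\rfloor\ne\Big\lfloor\frac{\iota(u)}{\lceil\eta L\rceil}\Big\rfloor.$$

Each window causes at most $4\Lambda/\eta+1$ cuts, so there are at most $T'$ cuts. If $u<z$, a window containing $u$ and $z$ also contains $z-1$. Hence every part of $\Pi'_{z-1}$ is contained in a part of $\Pi'_z$.

Let $J$ be the part of $\Pi'_z$ containing $u$. Write $\kappa=\kappa_z(u)$ and $\rho=\rho_z(u)$, and let $\lceil t\rceil_\rho$ be the least multiple of $\rho$ that is at least $t$. Define

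$$\alpha_z(u)=\max_{u'\in J}\lceil h(u')\rceil_\rho,\qquad
\beta_z(u)=\max_{u'\in J}\Big\lceil\,\lceil h(u')\rceil_\rho-2\min_{u'\le v\le z}h(v)\Big\rceil_\rho .$$

As $z$ increases, $J$ can only grow, $\rho$ can only be multiplied by powers of 2, and the minima can only decrease. Also, each minimum is at most $h(z)$. This proves all of (C3) except the upper bound on $\beta_z(u)$.

Each rounding adds at most $\rho-1\le\eta\kappa$. By (3),

$$0\le\beta_z(u)+h(z)\le\max_{u'\in J}\sigma_S(u',z)+2\eta\kappa.\tag{6}$$

By definition of $\kappa$, some interval $[a,b]\subseteq[X,Y]$ contains $J$ and $z$ and satisfies $d(a,b)=\kappa$. By (5), its size is at most $\Lambda\kappa$. So $|h(u')-h(z)|\le\sigma_S(u',z)\le\Lambda\kappa$ for all $u'\in J$, and (C4) follows.

It remains to bound the right-hand side of (6) by $(1+6\eta)d(u,z)$. It vanishes if $\kappa=0$. Otherwise, let $L$ be the power of 2 with $L\le\kappa<2L$. The size of $[a,b]$ is less than $2\Lambda L$, so $[a,b]$ lies in some $W=W(L,j)$. Let $u'\in J$. There are three cases.

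- *$W$ is a window that is not kept.* It contains no terminal of $S$, so $\sigma_S(u',z)=0$.

- *$W$ is a kept window.* Then $|\iota(u)-\iota(u')|\le\lceil\eta L\rceil-1\le\eta\kappa$. Hence $\sigma_S(u',z)\le\sigma_S(u,z)+\eta\kappa\le d(u,z)+\eta\kappa$.

- *$W$ is not a window.* A net separating $u'$ from $z$ either separates $a$ from $b$, or has its span inside $[a,b]$. There are at most $d(a,b)=\kappa$ nets of the first sort. Among those of the second sort, at most $\eta L$ have size greater than $\eta L$. The span of each of the others contains $u'$ or $z$. The nets whose spans contain a given gap are nested, so at most $\eta L/2$ of them have size at most $\eta L$. In total, $\sigma_S(u',z)\le\kappa+2\eta L\le(1+2\eta)\kappa$.

By lemma 7, $\kappa\le(1+\eta)d(u,z)$. In all three cases, the right-hand side of (6) is therefore at most $(1+4\eta)(1+\eta)d(u,z)\le(1+6\eta)d(u,z)$. □

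## B Proof of lemma 11

**Lemma 11.** *The nets of $\mathcal P$ have a routing in $G$ in which at most $\varepsilon p$ paths use one of the edges $e_2,\dots,e_{k-1}$.*

*Proof.* We encode routings by maps to a tree, and interpolate between the maps given by $\mathcal P$ and by $\mathcal Q$.

We work in the universal cover of $\Sigma^+$, which contains the universal cover $\tilde\Sigma$ of $\Sigma$. The faces of $G$ are simply connected, so they lift to $\tilde\Sigma$. Each lift of a path of $\mathcal P$ separates $\tilde\Sigma$ into two parts. Hence the regions cut out by these lifts are the nodes of a tree $\mathcal T$, whose edges are the lifts. Let $\varphi(F)$ be the node containing the lifted face $F$.

A map from the lifted faces to the nodes of $\mathcal T$ is *admissible* if it commutes with the deck transformations and sends any two faces with a common vertex to equal or adjacent nodes. The map $\varphi$ is admissible.

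**Step 1: an admissible map $\psi$ that equals $\varphi$ on the gaps gives a routing.** Label an edge of $G$ with $P\in\mathcal P$ if $\psi$ sends the two sides of one of its lifts to the two ends of an edge of $\mathcal T$ that is a lift of $P$. The label, if any, does not depend on the chosen lift.

A tree has no triangle, so the faces around a lifted vertex are sent to one node or to the two ends of one edge. Hence each vertex is incident with at most one label. If it is not a terminal, it is incident with an even number of labelled edges. Since $\psi=\varphi$ on the gaps, the edge at a terminal has label $P$ exactly when this terminal is an end of $P$.

So the edges labelled $P$ contain a path between the ends of $P$, and these paths are pairwise node-disjoint.

**Step 2: the map given by $\mathcal Q$.** Delete from $\mathcal T$ the nodes lying in lifts of the discs cut off by local paths. The remaining subtree is the tree of regions defined by the lifts of $\mathcal P^+$.

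Corresponding lifts of $\mathcal P^+$ and $\mathcal Q$ have the same ends, so they separate the boundary of the cover of $\Sigma^+$ in the same way. Every region meets this boundary. The trees of regions of $\mathcal P^+$ and $\mathcal Q$ are therefore identified, compatibly with the deck transformations, and each boundary point other than an end of a lifted path lies in the same node for both.

Let $\varphi'(F)\in\mathcal T$ be the region of $\mathcal Q$ containing $F$. Since the paths of $\mathcal Q$ are disjoint, $\varphi'$ is admissible. We claim that

$$\operatorname{dist}_{\mathcal T}(\varphi(F),\varphi'(F))\le3r\quad\text{for every lifted gap }F.\tag{7}$$

Take a mark $b$ at an end of a lifted segment meeting $F$, and let $b^+$ be the corresponding point on the outer boundary. The mark $b$ lies in no disc cut off by a local path, and $\mathcal P^+$ does not pass between $b$ and $b^+$. So the node of $b$ for $\mathcal P$ is the node of $b^+$ for $\mathcal Q$.

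Going from $b$ to $F$ along the segment, we pass at most $r$ ends of $\mathcal P$. Going from $b^+$ along the outer boundary and then parallel to the spokes to $F$, we pass at most $r$ ends of $\mathcal Q$ and cross $r$ edges. This proves (7).

**Step 3: interpolation.** Let $\psi_1(F)$ be the node reached from $\varphi'(F)$ by making $3r$ steps towards $\varphi(F)$, stopping earlier if $\varphi(F)$ is reached. It is within distance $3r$ of $\varphi'(F)$. By (7), $\psi_1=\varphi$ on the gaps.

We show that $\psi_1$ is admissible. It clearly commutes with the deck transformations. Suppose that $F$ and $F^*$ have a common vertex, and that $\psi_1(F)$ and $\psi_1(F^*)$ lie in different components $U$ and $U^*$ of $\mathcal T-o$, for some node $o$. Since $\varphi$ is admissible, we may assume by symmetry that $\varphi(F)\notin U$.

Then the path from $\varphi'(F)$ to $\varphi(F)$ starts in $U$, and passes through $\psi_1(F)$ before $o$. So $\varphi'(F)$ is at distance at least $3r+1$ from $o$. It follows that $\varphi'(F^*)$ lies in $U$, at distance at least $3r$ from $o$. Its distance to $\psi_1(F^*)$ then exceeds $3r$, a contradiction.

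**Step 4: pushing the shallow paths towards the holes.** Call a path of $\mathcal P$ *shallow* if it cuts off from $\Sigma$ a disc in which every family of nested paths, this path included, has at most $\Delta$ members. Delete from $\mathcal T$ the nodes lying in lifts of these discs. We obtain a subtree $\mathcal T_0$, invariant under the deck transformations, and every node of $\mathcal T$ is within distance $\Delta$ of it.

For a lifted face $F$, let $\ell(F)$ be the distance $d$ from its projection to the nearest gap. Define $\psi(F)$ as the node of the path from $\psi_1(F)$ to $\mathcal T_0$ whose distance to $\mathcal T_0$ is

$$\min\big\{\operatorname{dist}_{\mathcal T}(\psi_1(F),\mathcal T_0),\ \max\{0,\Delta-\ell(F)\}\big\}.$$

Consider two faces with a common vertex. If their images under $\psi_1$ both lie in $\mathcal T_0$, they are unchanged. Otherwise these images lie on a common path leading to $\mathcal T_0$, and the displayed quantities differ by at most 1. So $\psi$ is admissible. It equals $\varphi$ on the gaps, and we take the routing that step 1 associates with it.

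Lift the sequence $F_1,\dots,F_{k-1}$. The map $\varphi'$ is constant along it, since the edges $e_i$ are not used by $\mathcal Q$. All its faces satisfy $\ell>\Delta$, so on them $\psi$ is $\psi_1$ followed by the nearest-point projection onto $\mathcal T_0$. This projection does not increase distances. Hence $\psi$ sends all these faces into the ball of $\mathcal T_0$ of radius $3r$ around a single node $t$.

**Step 5: counting.** Cut $\Sigma$ along the paths of $\mathcal P$ that are not shallow. Let $\Gamma$ be the graph whose nodes are the resulting regions and whose edges are these paths. It is the quotient of $\mathcal T_0$ by the deck transformations. By step 4, every label of one of $e_2,\dots,e_{k-1}$ is an edge of $\Gamma$ lying on a walk of length at most $3r$ from the image $\bar t$ of $t$. We count these edges, assuming that $\Gamma$ has at least one.

Cutting along an arc increases the Euler characteristic $\chi$ by one, and $\chi(\Sigma)=2-f$. Summing over the regions $A$, we get

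$$\sum_A\big(\deg A-2\chi(A)\big)=2f-4.$$

A disc of degree one contributes $-1$. It is cut off by a path that is not shallow, so it contains at least $\Delta$ other paths. There are thus at most $p/\Delta\le1/\varepsilon$ such discs. Every other term is nonnegative, and is at least $(\deg A)/3$ when $\deg A\ge3$. So the nodes of degree at least three have total degree at most $6f+3/\varepsilon$.

Each edge to be counted is among the first $3r$ edges of a chain that starts at $\bar t$ or at a node of degree at least three, and continues through nodes of degree two. Such a chain is determined by its first edge and its direction. The number of edges to be counted is therefore at most

$$3r\Big(2+6f+\frac3\varepsilon\Big)\le\frac{27fr}{\varepsilon}\le\varepsilon p.$$

This completes the proof of lemma 11. □
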